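\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\Sg{\boldsymbol{\Sigma}}
\def\Th{\boldsymbol{\Theta}}
\def\Bb{{\bf B}}
\def\Bd{{\bf D}}
\def\Be{{\bf E}}
\def\Bh{{\bf H}}
\def\Bi{{\bf I}}
\def\Bp{{\bf P}}
\def\Bs{{\bf S}}
\def\Bw{{\bf W}}
\def\Bx{{\bf X}}
\def\By{{\bf Y}}
\def\bc{{\bf c}}
\def\br{{\bf r}}
\def\bx{{\bf x}}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\cL{{\cal L}}
\def\cM{{\cal M}}
\def\cQ{{\cal Q}}
\def\ep{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\head}[1]{\par\vspace{.15in}{\bf #1}~~~}

\begin{document}

\title{Geodesic convexity characterizes unimodality for the structured proportional covariance model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportional covariance model for $K$ normal populations of dimension $p$ is considered when the common covariance matrix is confined to an arbitrary closed, scale-invariant set, called its structure. For each $K\ge p$, the likelihood is shown to have a single local maximum for all sample sizes and all positive definite data if and only if the structure is geodesically convex. Sufficiency is known, and the converse is proved here with no smoothness or linearity assumption. For linear restrictions on the inverse covariance matrix, two groups suffice and the condition is that the restrictions define a Jordan algebra. A corresponding result for many groups of any fixed size covers the structured Tyler estimator. Next, for every structure that is not geodesically convex, approximating the maximum of the likelihood for independent blocks with that structure is shown to be NP-hard when the numbers of blocks and groups are part of the input. As an application, the asymptotic distribution of the estimator is derived for normal populations that need not satisfy the model.
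\end{abstract}

\section{Introduction}

Let $\Bs_1,\ldots,\Bs_K$ be independent sample covariance matrices of order $p\ge2$, with $n_k\Bs_k\sim W_p(\Sg_k,n_k)$. We call $(n_1,\ldots,n_K)$ the design. Except in Section 5, we take $n_k\ge p$, and the data $\Bs_k$ are positive definite. A {\em structure} is a nonempty, relatively closed set $\cM$ of positive definite matrices which contains all positive multiples of its members. The structured proportional covariance model is
\begin{equation}\label{model}
\Sg_k=c_k\Sg_1\quad(2\le k\le K),\qquad \Sg_1\in\cM ,
\end{equation}
where $\bc=(c_2,\ldots,c_K)^T$ has unknown positive elements. Examples are graphical models, Toeplitz matrices, the factor structures of J\"oreskog (1971), and patterns of zeros in the upper triangular Cholesky inverse root $\Bb$ given by $\Sg_1^{-1}=\Bb\Bb^T$.

Without restrictions on $\Sg_1$, maximum likelihood estimation was studied by Flury (1986), and the asymptotic distribution was obtained from the Cholesky root by Kim (2021). In that case a numerical search cannot end at a wrong local maximum. Eriksen (1987) and Jensen and Johansen (1987) proved uniqueness, the latter by showing that the profile log-likelihood is concave. Jensen and Madsen (2004) gave conditions for existence and uniqueness under linear restrictions on $\Sg_1^{-1}$. Their work is the closest to ours, and it leads to the question of exactly which structures preserve uniqueness.

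The geodesic joining two positive definite matrices $\Bx$ and $\By$ is
\begin{equation}\label{geo}
\Bx^{1/2}(\Bx^{-1/2}\By\Bx^{-1/2})^t\Bx^{1/2}\qquad(0\le t\le1),
\end{equation}
and a set is {\em geodesically convex}, or g-convex, if it contains the geodesic joining any two of its members. Likelihoods of the present kind are known to be log-concave along geodesics, so that g-convex restrictions preserve uniqueness. See Auderset, Mazza and Ruh (2005), Wiesel (2012), D\"umbgen and Tyler (2016) and Yi and Tyler (2026). We know of no converse, and for one sample the converse is false: every undirected graphical model and every pattern of zeros in $\Bb$ then has a unimodal likelihood. The same holds for some elliptical likelihoods on chordal graphs (Zhang, Wiesel and Greco, 2013). Those authors note that a corresponding claim for the estimator of Tyler (1987) with a banded inverse has no proof.

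In this work we prove the converse for the model (\ref{model}). Firstly, for every structure and every $K\ge p$, g-convexity is necessary for unimodality, for uniqueness of $\hat\bc$, and for concavity of the profile log-likelihood, each being required for all designs and data (Theorem 3.1). Secondly, two groups suffice under linear restrictions on $\Sg_1^{-1}$ (Theorem 4.1). Thirdly, for groups of any fixed common size, a structure that is not g-convex gives several local maxima with positive probability once $K$ is large (Theorem 5.1). This refutes almost sure unimodality for the banded Tyler estimator. Fourthly, every such structure gives an NP-hard problem when it is repeated in independent blocks and $K$ is unbounded (Theorem 6.1). Finally, for $K\ge p$, the estimator $\hat\bc$ has a constant limit for all normal populations and all sample proportions only if the structure is g-convex (Theorem 7.1).

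Theorem 3.1 is a likelihood counterpart of the theorem of Bunt and Motzkin that a closed Euclidean set with unique nearest points is convex (Motzkin, 1935). Bauschke, Wang, Ye and Yuan (2009) extended that theorem to Bregman distances, under a growth condition which excludes the normal covariance likelihood.

\section{The profile likelihood and its ties}

Let $n_+=\sum_k n_k$, $r_k=n_k/n_+$ and
$$\cQ=\{\Sg^{-1}:\Sg\in\cM,\ |\Sg|=1\}.$$
Under (\ref{model}) we have $\Sg_k^{-1}=t_k\Th$ with $t_k>0$ and $\Th\in\cQ$. Up to a constant, the log-likelihood $l$ satisfies
$$-2l/n_+=\sum_{k=1}^K r_k\{t_k\tr(\Th\Bs_k)-p\log t_k\}.$$
This is strictly convex in the $t_k$ and is smallest at $t_k=p/\tr(\Th\Bs_k)$, where it equals $p-p\log p+pF(\Th)$ with
\begin{equation}\label{F}
F(\Th)=\sum_{k=1}^K r_kf_k(\Th),\qquad f_k(\Th)=\log\tr(\Th\Bs_k).
\end{equation}
Hence the local and global maxima of $l$ correspond to the local and global minima of $F$ on $\cQ$, and $\hat c_k=\exp\{f_k(\hat\Th)-f_1(\hat\Th)\}$. Inversion, rescaling and congruence carry geodesics to geodesics, so $\cM$ is g-convex if and only if $\cQ$ is.

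We call a continuous function $f$ on $\cQ$ {\em regular} if $f(\Th)-\log\tr\Th$ is bounded. A regular function has compact sublevel sets, and the $f_k$ in (\ref{F}) are regular. By {\em weights} we mean any positive real numbers $\br=(r_1,\ldots,r_K)^T$ with sum one. The bounded function $F-\log\tr\Th$ depends continuously on the weights and the data in the supremum norm. Therefore the minimum of $F$ over a fixed nonempty closed subset of $\cQ$ is continuous in the weights and the data.

For regular $f_1,\ldots,f_K$, let $F^*$ be the minimum of $F=\sum_k r_kf_k$, and let $\cA$ be the compact set on which it is attained. We say that there is a {\em tie} if ${\bf f}=(f_1,\ldots,f_K)^T$ is not constant on $\cA$. Since $\br^T{\bf f}$ is constant on $\cA$, a tie in (\ref{F}) means exactly that $\hat\bc$ is not unique.

The following standard lemma will be used several times. It also holds with $\cQ$ replaced by a nonempty closed subset.

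\head{Lemma 2.1.} Let $F$ and $F_\ep$ be regular, let $Z$ be bounded and continuous, and suppose that $F_\ep=F+\ep Z+o(\ep)$ uniformly as $\ep\downarrow0$. Then
$$\min F_\ep=F^*+\ep\min_\cA Z+o(\ep).$$
The minimizers of $F_\ep$ stay in a compact set, and their limit points minimize $Z$ on $\cA$.

\head{Proof of Lemma 2.1.} A minimizer $\Th_\ep$ satisfies
$$F(\Th_\ep)-F^*+\ep Z(\Th_\ep)\le\ep\min_\cA Z+o(\ep).$$
Thus $F(\Th_\ep)\to F^*$, so that the $\Th_\ep$ stay in a compact set and accumulate only on $\cA$. The same inequality gives $\limsup Z(\Th_\ep)\le\min_\cA Z$. Hence $Z(\Th_\ep)\to\min_\cA Z$, and the assertions follow.

\vspace{.15in}
The next lemma turns uniqueness into a form of convexity by varying the weights. Its fixed point step is the excess demand argument of equilibrium theory (Debreu, 1959).

\head{Lemma 2.2.} Let $f_1,\ldots,f_K$ be regular, and suppose that no weights give a tie. Then for any $\Th_0,\Th_1\in\cQ$ there is $\Th\in\cQ$ such that
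\begin{equation}\label{mid}
f_k(\Th)\le\tfrac12\{f_k(\Th_0)+f_k(\Th_1)\}\qquad(1\le k\le K).
\end{equation}

\head{Proof of Lemma 2.2.} Let ${\bf z}$ be the vector of right-hand sides in (\ref{mid}), and let ${\bf y}(\br)$ be the value of ${\bf f}$ at the minimizers for the weights $\br$. By regularity, the minimizers for all weights lie in one compact set. Since limits of minimizers are minimizers, ${\bf y}$ is bounded and continuous. Comparison with $\Th_0$ and $\Th_1$ gives $\br^T\{{\bf y}(\br)-{\bf z}\}\le0$.

For $0<\ep<1$ and $\br$ in the closed unit simplex, put
$${\bf u}(\br)={\bf y}\{(1-\ep)\br+\ep{\bf 1}/K\}-{\bf z},$$
where ${\bf 1}$ is the vector of ones. Then $\br^T{\bf u}(\br)\le C\ep$ for a constant $C$. By Brouwer's theorem, the map sending $\br$ to the Euclidean projection of $\br+{\bf u}(\br)$ on the simplex has a fixed point $\br$. There $(\br'-\br)^T{\bf u}(\br)\le0$ for every $\br'$ in the simplex. Taking the vertices for $\br'$ shows that each element of ${\bf u}(\br)$ is at most $C\ep$. Thus some point of the compact set satisfies (\ref{mid}) up to $C\ep$, and we let $\ep\to0$.

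\section{Unimodality under an arbitrary structure}

Suppose that $\cQ$ is not g-convex. Being closed, it has two members whose geodesic midpoint lies outside it. We diagonalize them simultaneously by a linear transformation of the variables with determinant $\pm1$, scaled so that the midpoint becomes $\Bi$. The two members are then $\Bd$ and $\Bd^{-1}$ for a diagonal matrix $\Bd$. Among positive definite matrices of determinant one, only $\Bi$ has trace at most $p$. Since the trace attains its minimum on $\cQ$, we have
\begin{equation}\label{gap}
\Bd\in\cQ,\qquad\Bd^{-1}\in\cQ,\qquad\min_{\Th\in\cQ}\tr\Th>p .
\end{equation}

\head{Lemma 3.1.} If $\cM$ is not g-convex, then for every $K\ge p$ some weights and data give a tie.

\head{Proof of Lemma 3.1.} Let $\Bd=\sum_{k=1}^jd_k\Bp_k$ be the spectral decomposition of $\Bd$, where $2\le j\le p$. For $\eta>0$ consider the $j$ groups with data $\Bs_k=\Bp_k+\eta\Bi$. If no weights give a tie, Lemma 2.2 provides $\Th\in\cQ$ with
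$$\tr\Th\le\sum_{k=1}^j\tr(\Th\Bs_k)\le\sum_{k=1}^j\{\tr(\Bd\Bs_k)\tr(\Bd^{-1}\Bs_k)\}^{1/2}.$$
As $\eta\to0$, the right-hand side tends to $\sum_k\tr\Bp_k=p$. By (\ref{gap}) there is therefore a tie for small $\eta$. Repeating a group and dividing its weight between the copies does not change $F$, so there is a tie for each $K\ge j$.

\vspace{.15in}
The weights just found may be irrational, and $\cA$ may be connected. The following lemma removes both difficulties.

\head{Lemma 3.2.} Suppose that the weights $\br$ and some data give a tie. For all weights sufficiently close to $\br$, there are data such that\\
(i) the set of maximum likelihood estimates of one of the $c_k$ is disconnected;\\
(ii) for all data in a neighborhood of these, the likelihood has at least two local maxima.

\head{Proof of Lemma 3.2.} After relabeling groups $2,\ldots,K$, the bounded function $u=f_1-f_2$ is not constant on $\cA$. Multiplying $\Bs_1$ by a constant, we may assume that its extreme values on $\cA$ are $\pm\delta$, with $\delta>0$. The function $u$ is kept fixed below.

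For $|\tau|\le\delta/4$ and small $\ep>0$, replace the first two data matrices by
$$\Bs_1-\frac{\ep e^{\tau}}{r_1}\Bs_2,\qquad \Bs_2-\frac{\ep e^{-\tau}}{r_2}\Bs_1 .$$
They are positive definite, and (\ref{F}) becomes
$$F+r_1\log\Big(1-\frac{\ep e^{\tau-u}}{r_1}\Big)+r_2\log\Big(1-\frac{\ep e^{u-\tau}}{r_2}\Big)
=F-2\ep\cosh(u-\tau)+O(\ep^2),$$
uniformly in $\Th$ and $\tau$. Let $h_+(\tau)$, $h_-(\tau)$ and $h_0(\tau)$ be its minima over $\{u\ge0\}$, $\{u\le0\}$ and $\{u=0\}$, with $h_0=\infty$ if the last set is empty. Evaluation at points of $\cA$ with $u=\pm\delta$, and the bound $F\ge F^*$, give
$$h_\pm(\tau)\le F^*-2\ep\cosh(3\delta/4)+O(\ep^2),\qquad h_0(\tau)\ge F^*-2\ep\cosh(\delta/4)+O(\ep^2).$$
For each $\tau$, Lemma 2.1 also gives $h_\pm(\tau)=F^*-2\ep\cosh(\delta\mp\tau)+o(\ep)$. We can therefore fix $\ep$ so that
\begin{equation}\label{wells}
\max\{h_+(\tau),h_-(\tau)\}<h_0(\tau)\qquad(|\tau|\le\delta/4)
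\end{equation}
and $h_+-h_-$ has opposite signs at $\tau=\delta/4$ and $\tau=-\delta/4$.

Keep this family of data and change the weights slightly. Both properties persist by continuity, so $h_+=h_-<h_0$ at some $\tau$. For these data there are global minimizers with $u>0$ and with $u<0$, but none with $u=0$. The corresponding estimate
$$\hat c_2=\frac{1-\ep e^{u-\tau}/r_2}{e^u-\ep e^\tau/r_1},$$
in which $r_1$ and $r_2$ are the original weights, is strictly decreasing in $u$. This proves (i). The inequality (\ref{wells}) also persists for nearby data. The minimizers over $\{\pm u\ge0\}$ then lie in the open sets $\{\pm u>0\}$ and are local minimizers on $\cQ$, which proves (ii).

\vspace{.15in}
Lemmas 3.1 and 3.2 lead to the main result. Probabilities may be computed under any positive definite population covariance matrices.

\head{Theorem 3.1.} Let $\cM$ be any structure and fix $K\ge p$. The following conditions are equivalent.\\
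(a) $\cM$ is g-convex.\\
(b) For every design and all data, the likelihood has exactly one local maximum.\\
(c) For every design, the likelihood has exactly one local maximum with probability one.\\
(d) For every design and all data, the maximum likelihood estimate of $\bc$ is unique.\\
(e) For every design and all data, the profile log-likelihood of $(\log c_2,\ldots,\log c_K)$ is concave.

\head{Proof of Theorem 3.1.} We first recall why (a) implies the rest, for any $K$. Along a nonconstant geodesic in $\cQ$, simultaneous diagonalization gives $f_k=\log\sum_ia_{ki}e^{\lambda_it}$, where $a_{ki}>0$ and the $\lambda_i$ are not all equal. So $F$ is strictly convex along geodesics, and (b), (c) and (d) follow. With $c_1=1$,
$$-2l/n_+=\log|\Sg_1|+\sum_kr_k\{p\log c_k+c_k^{-1}\tr(\Sg_1^{-1}\Bs_k)\}.$$
When $\Sg_1$ moves along a geodesic and the $\log c_k$ move linearly, this is a linear function plus a positive combination of exponentials. Minimizing over $\Sg_1\in\cM$ gives (e).

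Suppose that (a) fails. Apply Lemma 3.1, and choose rational weights in Lemma 3.2. They belong to a design with all $n_k\ge p$. Part (i) contradicts (d). It also contradicts (e), since a concave function has a convex set of maximizers. Part (ii) contradicts (b) and (c), since the Wishart densities are positive.

\vspace{.15in}
Exact ties form a null set for every structure. Indeed, the maximized log-likelihood is a finite convex function of the data, and distinct maximizers give distinct subgradients. It is the presence of several local maxima that has positive probability. We have not determined the smallest number of groups for which Theorem 3.1 holds for all structures of a given order.

\section{Unimodality for two groups under linear restrictions}

Let $\cL$ be a linear space of symmetric matrices and let $\cM=\{\Sg:\Sg^{-1}\in\cL\}$. After a linear transformation of the variables we may assume that $\Bi\in\cL$. The space $\cL$ is a {\em Jordan algebra} if it contains the square of each of its members. The corresponding normal models were classified by Jensen (1988).

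\head{Lemma 4.1.} Suppose that there is no tie with two groups. If $\Bh\in\cL$ is nonzero, singular and positive semidefinite, then the orthogonal projection $\Bp$ on its null space belongs to $\cL$.

\head{Proof of Lemma 4.1.} For positive definite $\Bs_1$ and $\Bs_2$ put
$$\psi(s)=\min_{\Th\in\cQ}\log\tr\{\Th(e^s\Bs_1+\Bs_2)\}.$$
Apply Lemma 2.2 to minimizers at $s_0$ and $s_1$. The Cauchy--Schwarz inequality then gives $\psi\{(s_0+s_1)/2\}\le\{\psi(s_0)+\psi(s_1)\}/2$. As $\psi$ is continuous, it is convex. By passage to the limit, it is also convex when $\Bs_1$ is only positive semidefinite.

Let $q=\tr\Bp$ and suppose that $\Bp\notin\cL$. There is a symmetric matrix $\Be$ of spectral norm one, orthogonal to $\cL$ in the trace inner product, with $\tr(\Bp\Be)>0$. Put
$$\Bs_1=(1-2\ep^2)\Bp+\ep\Bp\Be\Bp,\qquad\Bs_2=\Bi+\ep\Be-\Bs_1 .$$
For small $\ep>0$, the matrix $\Bs_1$ is positive semidefinite and $\tr\Bs_1>q$. In blocks corresponding to $\Bp$ and $\Bi-\Bp$,
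$$\Bs_2=\begin{pmatrix}2\ep^2\Bi&\ep\Be_{12}\\ \ep\Be_{21}&\Bi+\ep\Be_{22}\end{pmatrix},$$
and its Schur complement shows that it is positive definite for small $\ep$. Fix such an $\ep$.

On $\cQ$ we have $\tr\{\Th(\Bs_1+\Bs_2)\}=\tr\Th$, whose only minimizer is $\Bi$. By Lemma 2.1, the right derivative of $\psi$ at zero is $\tr\Bs_1/p$. Convexity therefore gives
\begin{equation}\label{slope}
\psi(s)\ge\log p+s\tr\Bs_1/p\qquad(s\ge0).
\end{equation}
On the other hand $\Bh\Bs_1={\bf 0}$, so $\tr\{(\Bh+e^{-s}\Bi)(e^s\Bs_1+\Bs_2)\}$ is bounded for $s\ge0$. Also $\log|\Bh+e^{-s}\Bi|=-qs+O(1)$. Rescaling $\Bh+e^{-s}\Bi$ to determinant one gives a member of $\cQ$ and shows that $\psi(s)\le qs/p+O(1)$. This contradicts (\ref{slope}) as $s\to\infty$.

\head{Theorem 4.1.} Let $\cM=\{\Sg:\Sg^{-1}\in\cL\}$ with $\Bi\in\cL$, and fix $K\ge2$. Each of the conditions (a)--(e) holds if and only if $\cL$ is a Jordan algebra.

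\head{Proof of Theorem 4.1.} A Jordan algebra containing $\Bi$, $\Bx$ and $\By$ contains $\Bx\By+\By\Bx$. Hence it contains $\Bx\By\Bx$ and all polynomials in $\Bx$, which include the real powers of $\Bx$ when $\Bx$ is positive definite. It therefore contains (\ref{geo}). This gives (a), and with it (b)--(e).

If one of the conditions holds, Lemma 3.2 shows that there is no tie with $K$ groups, and hence none with two. Let $\Bh\in\cL$ have distinct eigenvalues $\lambda_1<\cdots<\lambda_j$, $j\ge2$, and spectral projections $\Bp_1,\ldots,\Bp_j$. Lemma 4.1 applied to $\Bh-\lambda_1\Bi$ gives $\Bp_1\in\cL$. The member $\Bh+(\lambda_2-\lambda_1)\Bp_1$ of $\cL$ has the $j-1$ spectral projections $\Bp_1+\Bp_2,\Bp_3,\ldots,\Bp_j$. By induction on $j$, all the $\Bp_i$ belong to $\cL$, and so does $\Bh^2$.

\vspace{.15in}
Uniqueness in the Jordan case should be credited to Jensen and Madsen (2004); our contribution is the necessity. The two theorems decide the familiar structures.

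\head{Corollary 4.1.} Let $K\ge p$.\\
(i) For $\cM=\{\Sg:\Sg\in\cL\}$ with $\Bi\in\cL$, conditions (a)--(e) hold if and only if $\cL$ is a Jordan algebra. They fail for Toeplitz matrices when $p\ge3$.\\
(ii) Let the missing edges of a graph prescribe zeros in $\Sg_1^{-1}$, in $\Sg_1$, or in $\Bb$. In each case the conditions hold if and only if every connected component of the graph is complete. For zeros in $\Sg_1^{-1}$, this is true for all $K\ge2$.\\
(iii) The conditions fail for the model with $q$ factors and nonnegative specific variances whenever $1\le q<p$ and $(p-q)^2>p+q$.

\head{Proof of Corollary 4.1.} Inversion preserves g-convexity, so (i) follows from Theorems 3.1 and 4.1. The Toeplitz matrix with ones next to the diagonal and zeros elsewhere has a square with diagonal $(1,2,\ldots,2,1)$.

A pattern of zeros is preserved by squaring exactly when the components of its graph are complete. This gives (ii) for $\Sg_1^{-1}$ and $\Sg_1$. For such graphs the restriction on $\Bb$ defines the same structure. Any other graph has three vertices $i<j<k$ spanning exactly two edges. Intersect the structure for $\Bb$ with the g-convex set of matrices whose off-diagonal elements vanish unless both indices lie in $\{i,j,k\}$. On that set, $b_{ij}=0$, $b_{ik}=0$ and $b_{jk}=0$ are equivalent to $(\Sg_1)_{ij}=0$, $(\Sg_1^{-1})_{ik}=0$ and $(\Sg_1^{-1})_{jk}=0$, respectively. So the intersection is not g-convex, and neither is the structure.

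The factor structure contains $\exp(t\Bh_i)$ for all real $t$, where $\Bh_1,\Bh_2,\ldots$ is the standard basis of the symmetric matrices. Taking successive geodesic midpoints of $\exp(t_1\Bh_1),\exp(t_2\Bh_2),\ldots$ defines a smooth map whose partial derivatives at zero are positive multiples of the $\Bh_i$. If the structure were g-convex, it would thus have an interior point. But its dimension is at most $p+pq-q(q-1)/2<p(p+1)/2$. This proves (iii).

\vspace{.15in}
For an explicit case, let $\Bb$ be bidiagonal, so that the variables form a Markov chain. Take $n_1=n_2$, $\Bs_1=(\rho^{|i-j|})$ and $\Bs_2=((-\rho)^{|i-j|})$. For $c_2=e^{2s}$, the pooled matrix $(\Bs_1+\Bs_2/c_2)/2$ has diagonal elements $e^{-s}\cosh s$ and adjacent correlations $\rho\tanh s$. The profile value of $-2l/n_+$ is therefore
\begin{equation}\label{ex}
p+p\log\cosh s+(p-1)\log(1-\rho^2\tanh^2s).
\end{equation}
When $p=3$ and $\rho^2=4/5$, its minima are at $\tanh s=\pm1/2$. Thus $\hat c_2$ is $3$ or $1/3$, while $c_2=1$ is a local minimum of the profile likelihood.

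\section{Unimodality for many groups of a fixed size}

Now let $n_k=\nu$ for all $k$, where $\nu\ge1$ is fixed. The $\Bs_k$ may be singular, but the reduction to (\ref{F}) remains valid. For $\nu=1$ we have $\Bs_k=\bx_k\bx_k^T$, and minimizing $F$ on $\cQ$ gives the structured version of the estimator of Tyler (1987). For a finite signed measure $\mu$ on the unit sphere, put
$$G_\mu(\Th)=\int\log(\bx^T\Th\bx)\,d\mu(\bx).$$

\head{Lemma 5.1.} If $\cM$ is not g-convex, there is a probability measure $\mu$ with a positive continuous density such that $G_\mu$ is regular and has at least two minimizers on $\cQ$.

\head{Proof of Lemma 5.1.} We work in the coordinates of (\ref{gap}); a change of coordinates preserves the assertion. Let ${\bf e}_k$ be the $k$th coordinate vector and put ${\bf V}_k={\bf e}_k{\bf e}_k^T+\eta\Bi$. Let $\mu_k$ be the distribution of $\bx/\|\bx\|$ for $\bx\sim N_p({\bf 0},{\bf V}_k)$, and write $g_k=G_{\mu_k}$.

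The form $\bx^T\Th\bx$ is distributed as $\sum_i\lambda_iz_i^2$, where the $z_i$ are independent standard normal variables and $\sum_i\lambda_i=\tr(\Th{\bf V}_k)$. Concavity of the logarithm gives the first inequality in
$$\log\tr(\Th{\bf V}_k)-\gamma_\eta\le g_k(\Th)\le\log\tr\Th,\qquad
\gamma_\eta=E\log\Big(z_1^2+\eta\sum_iz_i^2\Big)-E\log z_1^2 ,$$
and the second is immediate. Thus the $g_k$ are regular. As $\eta\to0$ we have $\gamma_\eta\to0$, and $g_k(\Bd)+g_k(\Bd^{-1})\to0$ by bounded convergence. If no weights give a tie for $g_1,\ldots,g_p$, Lemma 2.2 provides $\Th\in\cQ$ with
$$\tr\Th\le\sum_{k=1}^p\exp\big[\gamma_\eta+\tfrac12\{g_k(\Bd)+g_k(\Bd^{-1})\}\big].$$
For small $\eta$ this contradicts (\ref{gap}). So some weights give a tie, and we take $\mu=\sum_kr_k\mu_k$.

\head{Theorem 5.1.} Fix $\nu\ge1$ and let all $n_k$ equal $\nu$. If $\cM$ is g-convex, then for every $K>p$ the likelihood has exactly one local maximum with probability one. If $\cM$ is not g-convex, then for every sufficiently large $K$ it has at least two local maxima with positive probability.

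\head{Proof of Theorem 5.1.} Each $\nu\Bs_k$ is a sum of $\nu$ outer products of normal vectors; let $\bx_k$ be the first of these vectors. For $K>p$, with probability one every subspace of dimension $j$, $0<j<p$, contains fewer than $Kj/p$ of the $\bx_k$. Under this condition $\sum_k\log(\bx_k^T\Th\bx_k)$ has compact sublevel sets on all positive definite matrices of determinant one (D\"umbgen and Tyler, 2016, Theorem 4.4(b)). Hence so has $F$. Along any complete nonconstant geodesic in that set, $F$ is convex and analytic and tends to infinity at both ends. It is therefore strictly convex there, which proves the first assertion.

For the second, take $\mu$ from Lemma 5.1, with minimum $G^*$ and distinct minimizers $\Th_+$ and $\Th_-$. These have determinant one, so their restrictions to some plane are not proportional. Parametrize the unit circle of that plane by the angle $\phi$. There are a unique $\kappa>0$ and a unique complex $\zeta$ with $|\zeta|<1$, both continuous in $\Th$, such that $\bx(\phi)^T\Th\bx(\phi)=\kappa|1-\zeta e^{-2i\phi}|^2$. Thus
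$$\log\{\bx(\phi)^T\Th\bx(\phi)\}=\log\kappa-2\sum_{j\ge1}j^{-1}\re(\zeta^je^{-2ij\phi}).$$
Since $\zeta(\Th_+)\ne\zeta(\Th_-)$, some complex affine function $w$ of $\zeta$ has $w(\Th_\pm)=\pm1$. Integrating the series against $\cos2j\phi$ and $\sin2j\phi$ for $j=1,2$, we obtain a signed measure $\sigma$ of total mass zero and a constant $a$ such that
$$G_\sigma=a-\re(w^2).$$
This equals $a-1$ at $\Th_\pm$ and is at least $a$ where $\re w=0$.

Let $\cC$ be the compact set $\{\Th\in\cQ:G_\mu\le G^*+1\}$. By averaging $\sigma$ over small rotations, we may give it a bounded density on the sphere while changing $G_\sigma$ by less than $1/4$ on $\cC$. For small $\ep>0$, the measure $\mu+\ep\sigma$ is then a probability measure, and both values $G_{\mu+\ep\sigma}(\Th_\pm)$ are less than the infimum of $G_{\mu+\ep\sigma}$ on
$$\cC_0=\{\Th\in\cC:\re w=0\ \mbox{ or }\ G_\mu=G^*+1\}.$$
By the uniform law of large numbers on $\cC$, for every large $K$ there are unit vectors $\bx_1,\ldots,\bx_K$ such that $F$, with $\Bs_k=\bx_k\bx_k^T$, satisfies the same strict inequalities. They persist for $\Bs_k$ near $\bx_k\bx_k^T$, and this event has positive probability for every $\nu\ge1$. On it, the minimizers of $F$ over the two sets $\cC\cap\{\pm\re w\ge0\}$ avoid $\cC_0$. They are therefore distinct local minimizers on $\cQ$.

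\vspace{.15in}
A band which is neither diagonal nor full has a connected graph that is not complete. By Corollary 4.1 and Theorem 5.1, Tyler's likelihood with such a banded inverse has several local maxima with positive probability at every large sample size. This answers negatively the uniqueness question noted by Zhang, Wiesel and Greco (2013, Section IV).

\section{Computation of the maximum of the likelihood}

Fix $\cM$, and let $\cM^{(m)}$ consist of the block diagonal matrices with $m$ blocks, each in $\cM$. It is a structure of order $mp$, and it is g-convex if and only if $\cM$ is. We consider the problem whose input is $m$, $K$, a design and rational positive definite data, and whose output is the minimum of (\ref{F}) for $\cM^{(m)}$. An error $\gamma$ in this minimum is an error $\gamma mpn_+/2$ in the maximized log-likelihood.

Suppose that $\cM$ is not g-convex. By Lemmas 3.1 and 3.2, there is a tie for $\cM$ with data $\Bs_1,\ldots,\Bs_p$ and rational weights $r_1,\ldots,r_p$. In what follows $F$, $F^*$ and $\cA$ refer to this tie. After relabeling, the bounded function $x(\Th)=\tr(\Th\Bs_2)/\tr(\Th\Bs_1)$ has extreme values $x_-<x_+$ on $\cA$.

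Let $\Gamma$ be a cubic graph on the vertices $1,\ldots,m$, and let ${\rm mc}(\Gamma)$ be the largest number of edges in a cut. For small $\ep>0$ we form block diagonal data, in which all unspecified blocks are zero.

For each vertex $b$ and each $k\ge2$, there is a group of weight $r_k/m$ with $\Bs_k$ in block $b$. For each ordered pair $(a,b)$ of adjacent vertices, there is a group of weight $r_1/(3m)$ with $\Bs_1+\ep\Bs_2$ in block $a$ and $\Bs_1-\ep\Bs_2$ in block $b$. Let $F_\Gamma$ be the function (\ref{F}) for these data and $\cM^{(m)}$, and put $\lambda=r_1\ep^2/12$.

\head{Lemma 6.1.} As $\ep\to0$, uniformly over all cubic graphs,
\begin{equation}\label{cut}
\inf F_\Gamma=F^*+r_1\log2-\lambda(x_+-x_-)^2\,\frac{{\rm mc}(\Gamma)}{m}+o(\lambda).
\end{equation}
The right-hand side is attained, up to $o(\lambda)$, at a matrix whose eigenvalues are bounded away from zero and infinity independently of $\Gamma$.

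\head{Proof of Lemma 6.1.} Write the blocks of the argument as $e^{v_b}\Th_b$, where $\Th_b\in\cQ$ and $\sum_bv_b=0$. Put $x_b=x(\Th_b)$, $w_b=e^{v_b}\tr(\Th_b\Bs_1)$ and $\phi_b=\arcsin(\ep x_b)$. By the Cauchy--Schwarz inequality, the product of the two traces belonging to an edge $\{a,b\}$ satisfies
\begin{align*}
&\{w_a(1+\ep x_a)+w_b(1-\ep x_b)\}\{w_b(1+\ep x_b)+w_a(1-\ep x_a)\}\\
&\qquad\ge w_aw_b\Big\{\sqrt{(1+\ep x_a)(1+\ep x_b)}+\sqrt{(1-\ep x_a)(1-\ep x_b)}\Big\}^2\\
&\qquad=4w_aw_b\cos^2\{(\phi_a-\phi_b)/2\}.
\end{align*}
Equality holds if $w_a\cos\phi_a=w_b\cos\phi_b$, and the $v_b$ can be chosen to make all the $w_b\cos\phi_b$ equal. Every vertex lies on three of the $3m/2$ edges. Hence the minimum of $F_\Gamma-r_1\log2$ over the $v_b$ is
\begin{align}
&\frac1m\sum_bF(\Th_b)+\frac{2r_1}{3m}\sum_{\{a,b\}}\log\cos\frac{\phi_a-\phi_b}{2}\nonumber\\
&\qquad=\frac1m\sum_bF(\Th_b)-\frac\lambda m\sum_{\{a,b\}}(x_a-x_b)^2+O(\ep^4),\label{quad}
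\end{align}
where the sums over $\{a,b\}$ run over the edges and the remainder is uniform.

Assign points of $\cA$ with $x=x_+$ and $x=x_-$ to the two sides of a largest cut. This gives the upper bound in (\ref{cut}), and the corresponding $v_b$ are bounded independently of $\Gamma$.

For the lower bound, let $\Delta(\Th)$ be the distance from $x(\Th)$ to $[x_-,x_+]$. A convex function on a cube is largest at a corner. Since $x$ and the degrees are bounded, there is a constant $C$ such that
$$\sum_{\{a,b\}}(x_a-x_b)^2\le(x_+-x_-)^2\,{\rm mc}(\Gamma)+C\sum_b\Delta(\Th_b).$$
As $\Delta$ vanishes on $\cA$, Lemma 2.1 gives $\min(F-C\lambda\Delta)=F^*+o(\lambda)$. Substitution in (\ref{quad}) completes the proof.

\head{Theorem 6.1.} (i) If $\cM$ is not g-convex, there is $\gamma>0$, depending only on $\cM$, such that it is NP-hard to solve the problem within an additive error $\gamma$.\\
(ii) If $\cM$ is g-convex and is defined by finitely many polynomial equations and inequalities with rational coefficients, the problem can be solved within any $\gamma>0$ in time polynomial in the input length and $\log(1/\gamma)$.

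\head{Proof of Theorem 6.1.} There is $\beta>0$ such that approximating ${\rm mc}(\Gamma)/m$ within $\beta$ is NP-hard for cubic graphs (Berman and Karpinski, 1999). Put $\gamma=\lambda(x_+-x_-)^2\beta/10$, and fix $\ep$ so that the remainders in Lemma 6.1 are at most $\gamma$.

The data use finitely many nonzero blocks, which do not depend on $\Gamma$. Replace each by a rational matrix lying between $e^{-\gamma}$ and $e^\gamma$ times it in the positive semidefinite order. This changes $F_\Gamma$ by at most $\gamma$. Next add $(\eta/m)\Bi$ to every data matrix, making it positive definite. This does not decrease $F_\Gamma$, and it increases the value at the matrix of Lemma 6.1 by $O(\eta)$, uniformly in $\Gamma$. Fix a rational $\eta$ for which the increase is at most $\gamma$. The weights are realized by sample sizes which are at least $mp$ and are polynomial in $m$.

The input is thus constructed in polynomial time. A solution within $\gamma$ determines the right-hand side of (\ref{cut}), without its remainder, within $4\gamma$. Using fixed rational approximations to the constants in (\ref{cut}), we obtain ${\rm mc}(\Gamma)/m$ within $\beta$. This proves (i).

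For (ii), let $r_k$ now denote the input weights and $\Bs_{kb}$ the $b$th diagonal block of the input matrix $\Bs_k$. By the arithmetic--geometric mean inequality, applied to the groups and to the blocks, the required value is the minimum over $s_2,\ldots,s_K$, with $s_1=0$, of
$$\log m+\frac1m\sum_{b=1}^m\log\min_{\Th\in\cQ}\tr\Big(\Th\sum_kr_ke^{s_k}\Bs_{kb}\Big)-\sum_kr_ks_k .$$
Up to a constant and a positive factor, this is the negative profile log-likelihood at $c_k=e^{-s_k}$. It is therefore convex, and it is Lipschitz with constant two in the maximum norm. At its minimizer, $e^{-s_k}$ lies between the extreme eigenvalues of $\Bs_1^{-1}\Bs_k$.

Each inner minimum involves a fixed number of variables. It can be found to a given relative accuracy in polynomial time by bisection, because polynomial systems in a fixed number of real variables are decidable in polynomial time (Renegar, 1992). A convex function which can be so evaluated is minimized over a box in polynomial time by the ellipsoid method (Gr\"otschel, Lov\'asz and Schrijver, 1988, Theorem 4.3.13).

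\vspace{.15in}
The hardness extends to a single Markov chain of unbounded length. Take for $\cM$ the chain on three variables. The data constructed above are block diagonal. For a positive definite tridiagonal matrix of order $3m$, deleting the elements between blocks changes none of the traces and, by Fischer's inequality, does not decrease the determinant. The minimum of (\ref{F}) is therefore the same for the chain on $3m$ variables as for $\cM^{(m)}$. Thus a bidiagonal $\Bb$, which is fitted by simple regressions when $\bc$ is known, gives an NP-hard problem when $\bc$ is unknown.

\section{Asymptotic distribution for arbitrary normal populations}

As an application, let the populations have arbitrary positive definite covariance matrices $\Sg_k$, as under an alternative to the hypothesis (\ref{model}). Let $n_+\to\infty$ with the $r_k$ fixed. The matrices $\sqrt{n_+}(\Bs_k-\Sg_k)$ converge in distribution to independent normal matrices $\Bw_k$, each with a positive density on the symmetric matrices. Let $F$ and $\cA$ be defined with the $\Sg_k$ in place of the data, and put
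$$Z(\Th)=\sum_{k=1}^Kr_k\frac{\tr(\Th\Bw_k)}{\tr(\Th\Sg_k)} .$$

\head{Theorem 7.1.} For any structure, $Z$ has with probability one a unique minimizer $\Th^*$ on $\cA$, and the support of $\Th^*$ is all of $\cA$. Every measurable maximum likelihood estimator $\hat\Th$ converges in distribution to $\Th^*$, and the $\hat c_k$ converge jointly to $\tr(\Th^*\Sg_k)/\tr(\Th^*\Sg_1)$. For $K\ge p$, the estimator $\hat\bc$ converges in probability to a constant for all normal populations and all sample proportions if and only if $\cM$ is g-convex.

\head{Proof of Theorem 7.1.} The minimum of $Z$ on $\cA$ is a finite concave function of $(\Bw_1,\ldots,\Bw_K)$ and is differentiable almost everywhere. Each minimizer gives the supergradient $(r_k\Th/\tr(\Th\Sg_k))_k$, which determines $\Th$ because $|\Th|=1$. So the minimizer is unique with probability one.

By Skorokhod's representation we may assume that $\sqrt{n_+}(\Bs_k-\Sg_k)\to\Bw_k$ almost surely. Since the matrices $\Th/\tr(\Th\Sg_k)$ are bounded, the sample version of (\ref{F}) is $F+n_+^{-1/2}Z+o(n_+^{-1/2})$ uniformly on $\cQ$. Lemma 2.1 gives the convergence.

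For $\Th_0\in\cA$, consider the values $\Bw_k=\tr(\Th_0\Sg_k)\Th_0^{-1}$. For $\Th\in\cA$, the arithmetic--geometric mean inequality gives
$$Z(\Th)\ge\tr(\Th\Th_0^{-1})\exp\{F(\Th_0)-F(\Th)\}=\tr(\Th\Th_0^{-1})\ge p=Z(\Th_0),$$
and the last inequality is strict unless $\Th=\Th_0$. Thus $\Th^*$ is near $\Th_0$ whenever the $\Bw_k$ are near these values, and $\Th_0$ is in its support.

If $\cM$ is g-convex, $\cA$ is a single point. Otherwise, take for the $\Sg_k$ the data of Lemma 3.2 with rational weights. The limit of $\hat\bc$ then has at least two points in its support.

\vspace{.15in}
When (\ref{model}) is true, $\cA$ is a single point for every structure and the estimator is consistent. Theorem 7.1 therefore does not conflict with the local theory of Kim (2021). If instead the two matrices used in (\ref{ex}) are the population covariance matrices, with $p=3$, $\rho^2=4/5$ and $n_1=n_2$, then by symmetry the limit of $\hat c_2$ takes the values $3$ and $1/3$ with probability $1/2$ each.

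\vspace{.3cm}
\noindent{\bf References}
\vspace{.3cm}
\newcommand{\refitem}{\par\noindent\hangindent .25in }

\refitem Auderset, C., Mazza, C. and Ruh, E.A. (2005). Angular Gaussian and Cauchy estimation. {\em J. Multivariate Anal.} {\bf 93}, 180--197.

\refitem Bauschke, H.H., Wang, X., Ye, J. and Yuan, X. (2009). Bregman distances and Chebyshev sets. {\em J. Approx. Theory} {\bf 159}, 3--25.

\refitem Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. In {\em Automata, Languages and Programming}, Lecture Notes in Computer Science {\bf 1644}, 200--209. Springer, Berlin.

\refitem Debreu, G. (1959). {\em Theory of Value.} Wiley, New York.

\refitem D\"umbgen, L. and Tyler, D.E. (2016). Geodesic convexity and regularized scatter estimators. arXiv:1607.05455.

\refitem Eriksen, P.S. (1987). Proportionality of covariance matrices. {\em Ann. Statist.} {\bf 15}, 732--748.

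\refitem Flury, B. (1986). Proportionality of $k$ covariance matrices. {\em Statist. Probab. Lett.} {\bf 4}, 29--33.

\refitem Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). {\em Geometric Algorithms and Combinatorial Optimization.} Springer, Berlin.

\refitem Jensen, S.T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. {\em Ann. Statist.} {\bf 16}, 302--322.

\refitem Jensen, S.T. and Johansen, S. (1987). Estimation of proportional covariances. {\em Statist. Probab. Lett.} {\bf 6}, 83--85.

\refitem Jensen, S.T. and Madsen, J. (2004). Estimation of proportional covariances in the presence of certain linear restrictions. {\em Ann. Statist.} {\bf 32}, 219--232.

\refitem J\"oreskog, K.G. (1971). Simultaneous factor analysis in several populations. {\em Psychometrika} {\bf 36}, 409--426.

\refitem Kim, M.G. (2021). Asymptotic distribution for the proportional covariance model. arXiv:2103.11280.

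\refitem Motzkin, T. (1935). Sur quelques propri\'et\'es caract\'eristiques des ensembles convexes. {\em Atti Accad. Naz. Lincei Rend.} {\bf 21}, 562--567.

\refitem Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. {\em J. Symbolic Comput.} {\bf 13}, 255--299.

\refitem Tyler, D.E. (1987). A distribution-free $M$-estimator of multivariate scatter. {\em Ann. Statist.} {\bf 15}, 234--251.

\refitem Wiesel, A. (2012). Geodesic convexity and covariance estimation. {\em IEEE Trans. Signal Process.} {\bf 60}, 6182--6189.

\refitem Yi, M. and Tyler, D.E. (2026). Robust regularized covariance matrix estimation: well-posedness and convergent algorithm. arXiv:2603.27487.

\refitem Zhang, T., Wiesel, A. and Greco, M.S. (2013). Multivariate generalized Gaussian distribution: convexity and graphical models. {\em IEEE Trans. Signal Process.} {\bf 61}, 4141--4148.

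\end{document}
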